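# HOW LONG GRAPH NEURAL TANGENT KERNELS FORGET: NEAR-LINEAR DEPTH ON UNDIRECTED GRAPHS, EXPONENTIAL DEPTH ON DIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph convolutional network (GCN) replaces each node state by a function of a neighborhood aggregate. Its node partitions therefore need not refine one another, and the usual stopping argument for the Weisfeiler–Leman test does not apply. We determine, up to logarithmic factors, the depth at which a GCN or its graph neural tangent kernel (GNTK) reaches its full distinguishing power. For undirected graphs with $N$ nodes in total and arbitrary attributes, two consecutive layers at depth $O(N\log^2N)$ contain every distinction made by any hidden layer. Depth $\Omega(N)$ is necessary, even for regular graphs of diameter two. On directed graphs of constant in-degree, the first separating depth can be $2^{\Omega(N)}$, and deciding whether one exists is PSPACE-complete. The upper bound combines a singular-value potential with the determinant method from Diophantine geometry. These results hold with biases, and also without biases on regular graphs with one-hot attributes. For the bias-free ReLU kernel on irregular undirected graphs with nonnegative attributes, we prove the weaker bound $O(N^5)$.

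## 1 Introduction

A pair of marked graphs shows how late a GCN can notice a simple difference. Take two copies of the complement of an odd cycle $C_n$. Mark nodes $0,1$ in one copy and nodes $0,3$ in the other. Both graphs have diameter two, and the marked nodes are adjacent in only one of them. Nevertheless, every GCN with fewer than $(n-3)/2$ layers gives them the same pooled output. At exactly that depth they become distinguishable.

Anonymous (2027) studies such collisions for GNTKs with self-looped, symmetrically normalized propagation. That paper constructs pairs that collide at every depth and a pair that first separates at depth four. Its examples raise a general question: after how many layers is a collision known to be permanent?

For the Weisfeiler–Leman test (1-WL), $N$ rounds suffice because color classes only split. In a GCN they also merge. A distinction can disappear and return, and the number of classes does not measure progress. Counting all partitions gives the bound $N^N$. We show that this bound is nearly correct for directed graphs, while the answer for undirected graphs is nearly linear.

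Our contributions are:

- **A near-optimal depth bound.** On undirected graphs, the node partitions have period at most two after $O(N\log^2N)$ layers. By then, every distinction made by a hidden layer has been recovered. No assumption is made on degrees, attributes, or the spectrum.
- **An exponential lower bound for directed graphs.** Without symmetry, the partitions can simulate any space-bounded computation. All-depth indistinguishability is then PSPACE-complete, although the architecture is no stronger than 1-WL.
- **A convergence method for non-monotone refinement.** Slow progress makes certain neighborhood frequencies nearly analytic in the depth. These frequencies have small denominators, and we show that the two properties together force them to be constant.

## 2 Background and Related Work

**Graph convolutions and tangent kernels.** Xu et al. (2019) and Morris et al. (2019) relate message passing to 1-WL. Geerts et al. (2021) show that the GCN of Kipf & Welling (2017) is bounded by 1-WL and cannot simulate it, while a modified self-weight restores the simulation. GNTKs are due to Du et al. (2019). The closest work is Anonymous (2027). It describes GCN states on regular one-hot graphs by *replacement types*, proves that type frequencies determine GNTK separation, and finds a two-step cycle in one example. Our Proposition 1 extends its Theorem 15. We know of no published bound on the first separating depth beyond counting partitions.

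**Iteration numbers.** The linear bound for 1-WL is tight (Krebs & Verbitsky, 2015; Kiefer & McKay, 2020). Döring & Neuen (2026) prove a linear bound for the classical two-dimensional algorithm. These algorithms retain the previous color, so their partitions form a chain.

**Sources of the tools.** Symmetric threshold networks have period at most two (Goles & Olivos, 1980), and our period-two statement is an analogue for partitions. Interpolating subspace iteration in continuous time underlies the connection between the QR algorithm and the Toda flow (Symes, 1982). Our arithmetic step adapts the determinant method of Bombieri & Pila (1989). We also use the standard maximal-rank argument for matrix spaces (Flanders, 1962) and dual-rail simulation by monotone circuits (Goldschlager, 1977).

## 3 First Separating Depth

**Setup.** Let $G,H$ be simple attributed graphs, and let $\Omega$ be the node set of their disjoint union, with $N=|\Omega|$. Write $A$ for its adjacency matrix and $X$ for its real attribute matrix. Put
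$$P=\widehat D^{-1/2}(A+I)\widehat D^{-1/2},$$
where $\widehat D$ holds the row sums $\hat d_v$ of $A+I$. For directed graphs, $A_{vu}=1$ denotes an arc $u\to v$. For undirected graphs, $P$ is symmetric and $\|P\|=1$. Let $b_G,b_H\in\mathbb R^\Omega$ be the uniform probability vectors on the two graphs, and let $b=b_G-b_H$.

The GCN starts from $X_0=X$ and computes $X_{\ell+1}=(PX_\ell W_\ell+\mathbf 1a_\ell^\top)_+$, where $(\cdot)_+$ is ReLU. Its GNTK with bias variance $\gamma$ starts from $\Sigma_0=\Theta_0=XX^\top$. With $g\sim\mathcal N(0,P\Sigma_{\ell-1}P^\top+\gamma\mathbf 1\mathbf 1^\top)$, it computes
$$\Sigma_\ell=2\,\mathbb E[g_+g_+^\top],\qquad
\Theta_\ell=\Sigma_\ell+2\,\mathbb E[\mathbf 1_{g>0}\mathbf 1_{g>0}^\top]\odot(P\Theta_{\ell-1}P^\top+\gamma\mathbf 1\mathbf 1^\top).\tag{1}$$
The layer kernel is $k_\ell(G,H)=b_G^\top\Theta_\ell b_H$. Its normalized distance is given by
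$$d_\ell^2=2-\frac{2k_\ell(G,H)}{\sqrt{k_\ell(G,G)\,k_\ell(H,H)}}.$$
Except in Proposition 6, we assume either that $\gamma>0$, or that $\gamma=0$, $P\mathbf 1=\mathbf 1$, and $X$ is one-hot.

A subspace $Y\subseteq\mathbb R^\Omega$ defines a partition: two nodes share a class when every vector in $Y$ agrees on them. Let $\operatorname{Alg}(Y)$ be the space of vectors constant on these classes. Equivalently, it is the algebra generated by $Y$ and $\mathbf 1$ under entrywise multiplication. Define
$$V_0=\operatorname{range}X,\qquad Y_\ell=PV_\ell,\qquad V_{\ell+1}=\operatorname{Alg}(Y_\ell).\tag{2}$$

**Definition 1 (Separation).** The graphs *separate at layer* $\ell\ge1$ if $b\not\perp V_\ell$, that is, if some class of $V_\ell$ has different relative frequencies in $G$ and $H$. Otherwise they *collide* at that layer.

**Proposition 1 (Partitions determine networks and kernels).** *For directed or undirected graphs and $\ell\ge1$, the following are equivalent: the graphs separate at layer $\ell$; some depth-$\ell$ GCN gives them different mean-pooled outputs; $d_\ell>0$.*

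Appendix A.1 gives the proof.

### 3.1 Near-linear depth on undirected graphs

**Theorem 2 (Near-linear saturation).** *There is an absolute constant $C_0$ such that, for all undirected attributed graphs $G,H$ and all $L\ge C_0N\log^2N$:*

1. *$V_{L+2}=V_L$.*
2. *$V_\ell\subseteq V_L$ for every $\ell\ge1$ with $\ell\equiv L\pmod 2$.*

*In particular, graphs that collide at layers $L$ and $L+1$ collide at every hidden layer.*

Thus $k_L+k_{L+1}$ separates every pair that any combination of pooled hidden layers separates. Section 4 proves the theorem.

**Corollary 3 (Deciding permanent collisions).** *For undirected graphs with rational attributes, all-depth collision is decidable in polynomial time.*

*Proof.* Compute the first $O(N\log^2N)$ partitions. Each step tests equalities between rational combinations of square roots of integers at most $N^2$. Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$, so these tests reduce to comparing coefficients. □

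The example from the introduction shows that the depth bound is optimal up to the factor $\log^2N$ (Appendix A.5).

**Proposition 4 (A linear delay at diameter two).** *Let $n\ge7$ be odd. Give the complement of $C_n$ binary one-hot attributes that mark $\{0,1\}$ in $G$ and $\{0,3\}$ in $H$. The pair first separates at layer $(n-3)/2$.*

### 3.2 Exponential depth on directed graphs

**Theorem 5 (Directed collisions are PSPACE-complete).** *Consider pairs of directed graphs with one-hot attributes in which every node has in-degree $11$.*

1. *Deciding whether a pair collides at every hidden layer is PSPACE-complete.*
2. *For an absolute $c>0$ and infinitely many $N$, some pair has a finite first separating depth of at least $2^{cN}$. A finite first separating depth never exceeds $N^N$.*

**Mechanism of the simulation.** A bit records whether a particular sign function belongs to $V_\ell$. Closure under multiplication implements AND, two routes to the same function implement OR, and cancellation under $P$ erases old bits. Appendix A.6 gives the construction.

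The stable 1-WL partition defines a $P$-invariant algebra containing $V_0$, and hence every $V_\ell$. So 1-WL separates the pairs in part 2 within $N$ rounds. Retaining a node's own state can therefore reduce the required depth exponentially.

**Architectural scope.** On irregular graphs, bias-free ReLU features do not follow Eq. (2). A separate argument gives a polynomial bound for this kernel, which is the backbone used by Anonymous (2027). The proof is in Appendix A.7.

**Proposition 6 (Bias-free kernels on irregular graphs).** *Let $\gamma=0$, let the graphs be undirected, and let $X$ be nonnegative with no zero row. There is an absolute constant $C_1$ such that, if $d_\ell=0$ for $1\le\ell\le C_1N^5$, then $d_\ell=0$ for every $\ell\ge1$.*

## 4 Quiet Windows

Throughout this section the graphs are undirected. We find a short range of layers on which a potential barely increases, and show that the partitions are already periodic there. We often use the fact that the symmetric matrix $P$ is injective on its range.

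### 4.1 Nearly analytic rational sequences

Let $\kappa\ge20$ be an integer, let $m\ge2$ be even, and put $\mathcal J=\{0,\dots,10m\}$. Call $f:\mathcal J\to\mathbb Q$ *admissible* if both of the following hold:

- Every $f(j)$ has denominator at most $\mathrm e^m$.
- There are entire functions $\tau,\varphi$, bounded in modulus by $\mathrm e^{3m}$ on $|z|\le\kappa m$, such that
$$|\tau(j)|\ge1,\qquad|\tau(j)f(j)-\varphi(j)|\le\kappa^{-m}\qquad(j\in\mathcal J).$$

**Lemma 7 (Admissible sequences are rational functions).** *For a sufficiently large absolute constant $\kappa$, the following hold for every even $m\ge2$ and every admissible $f$.*

*(a) There are real polynomials $p$ and $q\ne0$ of degree less than $m$ with $qf=p$ on $\mathcal J$.*

*(b) If $f$ takes the same value at $m$ points, then $f$ is constant.*

Appendix A.2 gives the proof. Fix this $\kappa$, let $m$ be the least positive even integer with $30mN^4\le\mathrm e^m$, and set
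$$w=4\kappa m+2,\qquad\eta=(\mathrm e^3\kappa)^{-m}.\tag{3}$$
Then $m$ and $w$ are $O(\log N)$.

### 4.2 A monotone potential

Write $\Pi_U$ for the orthogonal projection onto $U$, and let $\Pi_\ell=\Pi_{V_\ell}$. Singular values $\sigma_i$ are listed in decreasing order. If $PU\subseteq U'$, symmetry gives $P\Pi_U=\Pi_{U'}P\Pi_U=(P\Pi_{U'})^\top\Pi_U$. Hence
$$\sigma_i(P\Pi_U)\le\sigma_i(P\Pi_{U'})\quad\text{for all }i.\tag{4}$$
The same inequality holds when $U\subseteq U'$. Thus each $\sigma_i(\ell):=\sigma_i(P\Pi_\ell)$ is nondecreasing in $\ell$. So are $\dim Y_\ell$ and the potential
$$\Phi_\ell=\sum_{i=1}^N\log\max\{\sigma_i(\ell),\eta\}\in[-N\log(1/\eta),\,0].$$

**Definition 2 (Quiet window).** A range of layers $[a,a+w]$ with $a\ge N$ is *quiet* if $\dim Y_{a+w}=\dim Y_a$ and $\Phi_{a+w}-\Phi_a\le m/w$. Its midpoint is $\ell_0=a+2\kappa m+1$.

**Lemma 8 (Quiet windows give admissible sequences).** *There are positive numbers $\lambda_{vu}$ with the following property. For every quiet window, parity $\epsilon\in\{0,1\}$, node $u$, and vector $c\in\{0,\dots,m\}^\Omega$, the sequence*
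$$f_c(j)=\sum_vc_v\lambda_{vu}\,(P\Pi_{\ell_0+\epsilon+2j})_{vu}\tag{5}$$
*is admissible.*

The quantity $\lambda_{vu}(P\Pi_\ell)_{vu}$ is the fraction of the class of $u$ that lies in the closed neighborhood of $v$. This explains the small denominators. The analytic approximation comes from complex powers of $P^2$, after the very small singular directions have been removed (Appendix A.3).

### 4.3 Rigidity and recovery

**Proposition 9 (Quiet windows are periodic).** *In a quiet window, $Y_{\ell_0+2}=Y_{\ell_0}$.*

Lemmas 7 and 8 describe $P\Pi_\ell$ by rational functions of the depth. Their degrees are so small that the identities linking consecutive layers extend to all depths. The extended sequence is a subspace iteration, which converges geometrically. A rational function can do this only by being constant. Appendix A.4 gives the full proof.

*Proof of Theorem 2.* Consider the windows $[N+kw,N+(k+1)w]$ for $k\ge0$. The dimension increases in at most $N$ of them. The potential increases by more than $m/w$ in at most
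$$N\log(1/\eta)\,w/m=(3+\log\kappa)Nw$$
of them. A quiet window therefore occurs within $O(Nw^2)=O(N\log^2N)$ layers. Proposition 9 and the deterministic recursion (2) give part 1.

For part 2, periodicity lets us assume $\ell\le L$. Since $PY_k\subseteq Y_{k+1}$ for all $k$, we have $P^2Y_{L+1}\subseteq Y_{L+3}=Y_{L+1}$. Equality holds by injectivity. Hence
$$P^{L+2-\ell}Y_{\ell-1}\subseteq Y_{L+1}=P^{L+2-\ell}Y_{L+1}.$$
Injectivity now gives $Y_{\ell-1}\subseteq Y_{L+1}$, so $V_\ell\subseteq V_{L+2}=V_L$. □

## 5 Discussion and Conclusion

On undirected graphs, a distinction made by a hidden layer can be lost only temporarily. After $O(N\log^2N)$ layers it is present in every second layer. A collision that survives two such layers is permanent, and resolving it requires a change of architecture, such as the fixed memory of Anonymous (2027). On directed graphs, no polynomial depth gives this guarantee.

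Our results concern exact distinguishability and give no lower bound on kernel distances. It remains open whether the factor $\log^2N$ can be removed, and whether Proposition 6 has a near-linear form.

## A Proofs and Derivations

### A.1 From partitions to networks and kernels

*Proof of Proposition 1.* For every subspace $Y$,
$$\operatorname{span}\{g_+:g\in Y+\mathbb R\mathbf 1\}=\operatorname{Alg}(Y).\tag{6}$$
Indeed, a generic $g\in Y$ takes different values on different classes, and the vectors $(g+t\mathbf 1)_+$ span all functions of those values. By induction, every layer-$\ell$ channel of a GCN lies in $V_\ell$, and the channels of some GCN span $V_\ell$. This proves the first equivalence.

Next we show by induction that $\Sigma_\ell$ and $\Theta_\ell$ have range $V_\ell$. The Gaussian in Eq. (1) has full support on $Y_{\ell-1}+\mathbb R\mathbf 1$. This remains true when $\gamma=0$, because our assumption then gives $\mathbf 1\in Y_{\ell-1}$. By Eq. (6), $\Sigma_\ell$ has range $V_\ell$. The matrix $\Theta_\ell-\Sigma_\ell$ is PSD by the Schur product theorem, and its columns are constant on the classes of $V_\ell$. Thus $\Theta_\ell$ also has range $V_\ell$.

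Since $\mathbf 1\in V_\ell$, both kernel diagonals are positive. Now $d_\ell=0$ exactly when $b_G-t\,b_H\perp V_\ell$ for some $t>0$. Testing against $\mathbf 1$ forces $t=1$. □

### A.2 The determinant argument

*Proof of Lemma 7.* Below, $O(1)$ denotes constants independent of both $m$ and $\kappa$. On $\mathcal J$ we have $|f|\le\mathrm e^{3m}+1$. We use Cauchy's estimate in the following form: if an entire function is bounded by $M$ on $|z|\le\kappa m$, its Taylor polynomial of degree less than $k$ approximates it on $\mathcal J$ within $2M(10/\kappa)^k$.

(a) Form the matrix with rows $j\in\mathcal J$ and the $2m$ columns
$$\binom ji,\qquad\binom jif(j)\qquad(0\le i<m).$$
Suppose it has a nonzero $2m\times2m$ minor. Each row has a common denominator at most $\mathrm e^m$, so this minor has modulus at least $\mathrm e^{-2m^2}$. Multiply row $j$ of the submatrix by $\tau(j)$ and call the result $T$. Then $|\det T|\ge\mathrm e^{-2m^2}$ and $\|T\|\le O(1)^m$.

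Up to errors $O(1)^m\kappa^{-m}$, the columns of $T$ sample the functions $\binom zi\tau(z)$ and $\binom zi\varphi(z)$. On the disc,
$$\left|\binom zi\right|\le\binom{\kappa m+m}m\le O(1)^m\kappa^m.$$
Truncate these functions below degree $3m/2$. This shows that $T$ is within $O(1)^m\kappa^{-m/2}$, in operator norm, of a matrix of rank at most $3m/2$. The $m/2$ smallest singular values of $T$ obey the same bound. Hence
$$|\det T|\le O(1)^{m^2}\kappa^{-m^2/4},$$
which is a contradiction for a large absolute $\kappa$.

The columns are therefore dependent, giving $qf=p$ with $(p,q)\ne(0,0)$. If $q=0$, then $p$ vanishes on $\mathcal J$ and is also zero. So $q\ne0$.

(b) Let $y$ be the repeated value. The function $\varphi-y\tau$ is bounded by $O(1)^m$ on the disc. Its Taylor polynomial of degree less than $m$ therefore approximates it on $\mathcal J$ within $O(1)^m\kappa^{-m}$. In particular, this polynomial has modulus at most $O(1)^m\kappa^{-m}$ at the $m$ given points.

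These points are distinct integers. Their $i$th Lagrange polynomial, for $0\le i<m$, is thus bounded on $\mathcal J$ by
$$\frac{(10m)^{m-1}}{i!\,(m-1-i)!}\le O(1)^m.$$
It follows that $|f(j)-y|\le O(1)^m\kappa^{-m}<\mathrm e^{-2m}$ throughout $\mathcal J$ when $\kappa$ is large. Two distinct rationals with denominators at most $\mathrm e^m$ cannot be this close. □

### A.3 Analytic interpolation in a quiet window

We prove Lemma 8 in four steps.

**Small denominators.** Run recursion (2) from $V_0'=\mathbb R\mathbf 1$. The recursion preserves inclusion and $V_0'\subseteq V_1'$. These spaces therefore increase, and they stabilize by step $N-1$ at a $P$-invariant space containing $\mathbf 1$. Since $V_k'\subseteq V_{k+1}$, that space lies in $V_\ell$ for every $\ell\ge N$.

In particular, such a $V_\ell$ contains the orthogonal projection $s$ of $\mathbf 1$ onto $\ker(I-P)$, because spectral projections are polynomials in $P$. On a connected component $K$,
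$$s_v=\mu_K\sqrt{\hat d_v},\qquad\mu_K=\frac{\sum_{u\in K}\sqrt{\hat d_u}}{\sum_{u\in K}\hat d_u}\in[N^{-1/2},1].$$
Thus $P_{vu}s_u=(A+I)_{vu}s_v/\hat d_v$. Put $\lambda_{vu}=\hat d_vs_u/s_v\in(0,N^2]$. If $C$ is the class of $u$ in $V_\ell$, then $\Pi_\ell e_u=\mathbf 1_C/|C|$ and $s$ is constant on $C$. Hence
$$\lambda_{vu}(P\Pi_\ell)_{vu}=\frac1{|C|}\sum_{u'\in C}(A+I)_{vu'}.$$
Each $f_c(j)$ consequently has denominator at most $N\le\mathrm e^m$.

**A dominant subspace.** The $N$ intervals
$$\big[\log\max\{\sigma_i(a),\eta\},\ \log\max\{\sigma_i(a+w),\eta\}\big]$$
have total length at most $m/w<1$. They therefore miss some interval $(\log\alpha,\log\beta)\subseteq(\log\eta,\log\eta+2)$ of length at least $1/(N+1)$. So there is an $r$ with
$$\sigma_r(a)\ge\beta,\qquad\sigma_{r+1}(a+w)\le\alpha\le\mathrm e^2\eta,\qquad1-\frac{\alpha^2}{\beta^2}\ge\frac1{N+1}.\tag{7}$$
Here $\sigma_{N+1}=0$, and $r\ge1$ because $Ps=s$ gives $\sigma_1(a)=1$.

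Let $U_0\subseteq V_a$ be spanned by the top $r$ right singular vectors of $P\Pi_a$. Put $U_t=P^tU_0\subseteq V_{a+t}$ and $\Lambda_t=\Pi_{U_t}$. By Eq. (4),
$$\sigma_i(a)\le\sigma_i(P\Lambda_t)\le\sigma_i(a+w)\qquad(i\le r,\ 0\le t\le w).\tag{8}$$

Let $\omega_0$ be the exterior product of an orthonormal basis of $U_0$. Define the symmetric operator $Q=(\bigwedge^rP)/\prod_{i\le r}\sigma_i(a)$, and let $\omega_t=Q^t\omega_0$, which represents $U_t$. Equation (8) and quietness give
$$1\le\frac{\|\omega_{t+1}\|}{\|\omega_t\|}=\prod_{i\le r}\frac{\sigma_i(P\Lambda_t)}{\sigma_i(a)}\le\mathrm e^{m/w}\qquad(0\le t\le w).\tag{9}$$

Symmetry also gives $\langle\omega_{t-1},\omega_{t+1}\rangle=\|\omega_t\|^2$. The product of the cosines of the principal angles between $U_{t-1}$ and $U_{t+1}$ is therefore $\|\omega_t\|^2/(\|\omega_{t-1}\|\|\omega_{t+1}\|)$. By Eq. (9), this product is at least $1/\mathrm e$, and so is each cosine. Thus
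$$\|y\|\le\mathrm e\,\|\Lambda_{t+1}y\|\qquad(y\in U_{t-1},\ 1\le t\le w).\tag{10}$$

**The remaining directions.** We claim that
$$\|P(\Pi_{a+t}-\Lambda_t)\|\le30N\eta\qquad(1\le t\le w).\tag{11}$$
Let $Z$ be the orthogonal complement, within $V_{a+t}$, of the top $r$ right singular vectors of $P\Pi_{a+t}$. For $h\in Z$, Eq. (7) gives $\|Ph\|\le\alpha\|h\|$. For $y\in U_{t-1}$, Eq. (8) gives $\|Py\|\ge\beta\|y\|$. Hence
$$|\langle Py,h\rangle|=|\langle y,Ph\rangle|\le(\alpha/\beta)\|Py\|\|h\|.$$
Thus $\|\Lambda_th\|\le(\alpha/\beta)\|h\|$, and so $\|h\|\le\sqrt{N+1}\,\|(I-\Lambda_t)h\|$. By dimension, $I-\Lambda_t$ maps $Z$ onto $V_{a+t}\cap U_t^\perp$.

Given a unit vector $x$, write $\Lambda_tPx=Py$ with $y\in U_{t-1}$. Then $\Lambda_tP(x-y)=0$, so $x-y\perp U_{t+1}$. Equation (10) yields $\|y\|\le\mathrm e$. Therefore
$$|\langle x,P\Lambda_th\rangle|=|\langle y,Ph\rangle|\le\mathrm e\alpha\|h\|.$$
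Combining these estimates,
$$\|P(I-\Lambda_t)h\|\le(1+\mathrm e)\,\mathrm e^2\eta\sqrt{N+1}\,\|(I-\Lambda_t)h\|.$$
This proves Eq. (11), since $N\ge2$.

**Complex depth.** Put $t_*=2\kappa m+1+\epsilon$. The vector $\omega_{t_*}$ lies in the range of $Q$, where $Q^2$ is positive definite. We can therefore define the entire function $\omega(z)=(Q^2)^z\omega_{t_*}$. It satisfies $\omega(j)=\omega_{t_*+2j}$ for integers $|j|\le\kappa m$.

The quantity $\|\omega(z)\|^2$ depends only on $\operatorname{Re}z$ and is convex in it. Equation (9) thus gives $\|\omega(z)\|\le\mathrm e^m$ on $|z|\le\kappa m$.

Let $x=\sum_vc_v\lambda_{vu}e_v$, so that $\|x\|\le mN^3$. Write $\iota_y$ for contraction by $y$ in the exterior algebra, an operator of norm at most $\|y\|$. Using the complex bilinear extension of the inner product, set
$$\tau(z)=\langle\omega(z),\omega(z)\rangle,\qquad\varphi(z)=\langle\iota_{Px}\,\omega(z),\iota_{e_u}\omega(z)\rangle.$$
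Both functions are entire and bounded by $\mathrm e^{3m}$ on the disc.

For $j\in\mathcal J$ and $t=t_*+2j$, we have $\tau(j)=\|\omega_t\|^2\ge1$. Expanding in an orthonormal basis of $U_t$ gives $\varphi(j)=\tau(j)\,x^\top P\Lambda_te_u$. By Eqs. (3) and (11),
$$|\tau(j)f_c(j)-\varphi(j)|\le\mathrm e^{2m}\cdot mN^3\cdot30N\eta\le\kappa^{-m}.$$
Hence $f_c$ is admissible. □

### A.4 Rigidity of rational trajectories

We prove Proposition 9 in three steps.

**A common denominator for each column.** Fix $u$ and $\epsilon$, and let Eq. (5) define $f_c$ for all real vectors $c$. Let $\mathcal P$ be the space of polynomials of degree less than $m$, viewed as functions on $\mathcal J$. The map
$$T_c:\mathcal P\to\mathbb R^{\mathcal J}/\mathcal P,\qquad q\mapsto qf_c,$$
depends linearly on $c$. Its $m\times m$ minors have degree at most $m$ in $c$. They vanish on $\{0,\dots,m\}^\Omega$ by Lemmas 7(a) and 8, so they vanish identically.

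Choose $c^*$ for which $T_{c^*}$ has maximal rank, and choose $0\ne q\in\ker T_{c^*}$. Then $T_cq\in\operatorname{range}T_{c^*}$ for every $c$, since otherwise $T_{c^*}+tT_c$ would have larger rank for small $t\ne0$. Hence $qf_{c^*}=p_0$ and $qf_c=q_1f_{c^*}+p_1$ for some $p_0,p_1,q_1\in\mathcal P$. This gives $q^2f_c=q_1p_0+qp_1$.

Apply this to each coordinate vector $c$. We obtain $0\ne q_{\epsilon,u}\in\mathcal P$ and a vector polynomial $p_{\epsilon,u}$ of degree less than $2m$ such that
$$q_{\epsilon,u}(j)^2\,P\Pi_{\ell_0+\epsilon+2j}\,e_u=p_{\epsilon,u}(j)\qquad(j\in\mathcal J).\tag{12}$$

**Extending the layer identities.** Let $a<\ell\le a+w$. The space $V_\ell$ contains the orthogonal subspaces $Y_{\ell-1}$ and $V_\ell\cap\ker P$. Since $\dim Y_{\ell-1}=\dim Y_\ell$, they span $V_\ell$. Thus $B_\ell=P^+P\Pi_\ell$ is the orthogonal projection onto $Y_{\ell-1}$, where $P^+$ is the pseudoinverse. For $a<\ell<a+w$ it follows that
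$$B_\ell^\top B_\ell=B_\ell,\qquad B_{\ell+1}^\top PB_\ell=PB_\ell.\tag{13}$$

Let $E_\epsilon(z)$ be the matrix of rational functions whose column $u$ is $P^+p_{\epsilon,u}(z)/q_{\epsilon,u}(z)^2$. Each entry of Eq. (13) involves only two columns. Multiply that entry by the two corresponding squared denominators and apply Eq. (12). The result is a polynomial equation of degree less than $4m$ that holds at $10m$ or more points. Therefore, identically in $z$,
$$E_\epsilon^\top E_\epsilon=E_\epsilon,\qquad E_1(z)^\top PE_0(z)=PE_0(z),\qquad E_0(z+1)^\top PE_1(z)=PE_1(z).$$

**The extension is constant.** By the first identity, $E_\epsilon(z)$ is an orthogonal projection at every real point where it is defined. It is bounded, so its real singularities are removable. Its rank is then constant on $\mathbb R$ by continuity.

The other two identities give $P^2\operatorname{range}E_0(z)\subseteq\operatorname{range}E_0(z+1)$. These ranges lie in $\operatorname{range}P$ and have equal dimension, so equality holds. If $F$ is a basis matrix for $\operatorname{range}E_0(0)$, then
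$$E_0(j)=P^{2j}F\,(F^\top P^{4j}F)^{-1}F^\top P^{2j}\qquad(j=0,1,2,\dots).$$
Every entry is a bounded ratio of finite sums $\sum_ic_i\rho_i^{\,j}$ with $\rho_i>0$. Dividing by the leading term of the denominator shows that it converges geometrically. A nonconstant rational function cannot converge geometrically, so $E_0$ is constant.

By Eq. (12), each sequence $j\mapsto\lambda_{vu}(P\Pi_{\ell_0+2j})_{vu}$ is constant on $\mathcal J$ outside the zeros of $q_{0,u}$. There are fewer than $m$ such zeros. The sequence is admissible, so Lemma 7(b) makes it constant on all of $\mathcal J$. Thus $P\Pi_{\ell_0+2}=P\Pi_{\ell_0}$, and taking ranges completes the proof. □

### A.5 The diameter-two witness

*Proof of Proposition 4.* Put $k=(n-3)/2$ and let $x$ be the indicator of the marks. On either graph, $P=(\mathbf 1\mathbf 1^\top-A_0)/(n-2)$, where $A_0$ is the adjacency matrix of $C_n$. Call $(x_{v-\ell},x_{v-\ell+2},\dots,x_{v+\ell})$ the $\ell$-pattern at $v$.

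For $\ell<k$, two positions in a pattern differ by an even number between $2$ and $n-5$. No such number is $\pm1$ or $\pm3$ modulo $n$. Every pattern thus has at most one mark, and each one-mark pattern occurs exactly twice in each graph. So the pattern multisets agree.

By induction, every channel at a layer $\ell<k$ is the same function of the $\ell$-pattern in both graphs. Indeed, $\mathbf 1\mathbf 1^\top$ contributes equal sums, and $A_0$ reads two subpatterns. These layers therefore collide.

The entrywise square of $P^kx$ lies in $V_k$, and its sum over either graph is $x^\top P^{2k}x$. The matrix $(n-2)^{2k}P^{2k}$ equals $A_0^{2k}$ plus a multiple of $\mathbf 1\mathbf 1^\top$. The cycle has no walk of length $n-3$ from $0$ to $1$, and exactly one from $0$ to $3$. The two sums therefore differ. □

### A.6 Simulating computation on directed graphs

We prove Theorem 5.

**Upper bounds.** Each partition determines the next, and there are at most $N^N$ partitions. This bounds the first separating depth. Here $P=(A+I)/12$, so each update only compares integer counts. Iterating with a counter decides the problem in polynomial space.

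**Monotone networks.** Fix a deterministic one-tape machine running in space $S$. One step is computed by a constant-depth circuit of size $O(S)$. Encoding each bit together with its complement makes this circuit monotone, with binary AND and OR gates. Arrange it in layers and feed its output back to its input layer. Initialize that layer with the starting configuration, switch all other gates off, and update synchronously. One layer is active at a time, and a designated gate turns on exactly when the simulation reaches acceptance.

Take three copies of this network, indexed by $\mathbb Z_3$. Let copy $i$ of each gate read its first input from copy $i+1$ and its second from copy $i+2$. All copies evolve identically, and each gate $g$ now has two distinct inputs $g_1,g_2\ne g$. Add an AND gate $*$, initially off, that reads two copies of the acceptance gate and feeds no other gate.

**The graphs.** Both graphs have nodes $(g,x)$, where $g$ is a gate and $x\in\{\pm1\}^3$. Let $\zeta$ equal $1$ on $G$ and $-1$ on $H$. We define functions supported on the nodes of gate $g$ in both graphs. Let $\mathbf 1_g$ be the indicator of these nodes, let $\chi_g=x_1x_2$, and set
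$$(\psi_{g,1},\psi_{g,2})=\begin{cases}(x_1,\ x_2)&\text{if }g\ne*\text{ is AND},\\(x_1x_2,\ x_1x_2)&\text{if }g\text{ is OR},\\(x_1,\ \zeta x_1)&\text{if }g=*.\end{cases}$$

In each graph, include all arcs among the eight nodes of a gate. For $i=1,2$, also include $(g_i,y)\to(g,x)$ whenever $y_3=1$ and $y_1y_2=\psi_{g,i}(x)$. Every in-degree is $7+2+2=11$.

The attribute of $(g,x)$ is the one-hot code of $(g,x_1x_2)$ if $g$ is initially on, and of $g$ otherwise. Thus $V_0$ is spanned by all the $\mathbf 1_g$ and by the $\chi_g$ of the gates that are initially on.

**The dynamics.** Direct summation gives
$$12P\mathbf 1_g=8\cdot\mathbf 1_g+2\sum_{(h,i):\,h_i=g}\mathbf 1_h,\qquad12P\chi_g=2\sum_{(h,i):\,h_i=g}\psi_{h,i}.$$
Moreover, $P$ annihilates $x_1$ and $x_2$ on every gate, and $\zeta x_1$ on $*$. Call these functions *inert*. On $\operatorname{span}\{\mathbf 1_g\}$, the matrix of $12P$ has diagonal entries $8$ and off-diagonal row sums $4$, so it is invertible.

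Suppose that $*$ is off at time $\ell$, and that $V_\ell$ is spanned by all the $\mathbf 1_g$, the $\chi_g$ of the gates on at time $\ell$, and some inert functions. Each of these functions is orthogonal to $b$. Since the inputs of each gate are distinct, $V_{\ell+1}$ is generated by all the $\mathbf 1_h$ and by those $\psi_{h,i}$ whose input $h_i$ is on at time $\ell$. There are three cases:

- An ordinary AND gate acquires $\chi_h$ exactly when both inputs are on.
- An OR gate acquires $\chi_h$ exactly when at least one input is on.
- The gate $*$ acquires $\zeta\mathbf 1_*$ exactly when both inputs are on.

All other new spanning functions are inert. So the description of $V_\ell$ persists until $*$ turns on. Since $\zeta\mathbf 1_*\not\perp b$, the graphs first separate at exactly that time.

The construction takes polynomial time and has $N=O(S)$. By padding, acceptance is PSPACE-complete for some fixed linear-space machine. PSPACE is closed under complement, so part 1 follows. A machine that counts to $2^S$ before accepting proves part 2. □

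### A.7 The bias-free kernel on irregular graphs

*Proof of Proposition 6.* In this proof, put $V_\ell=\operatorname{range}\Sigma_\ell$ and $Y_\ell=PV_\ell$. Suppose a space $Y$ contains a strictly positive vector, as $Y_0$ does. Group together the nodes whose rows in a basis matrix of $Y$ are proportional. The proportionality factors are then positive. Let $D_C$ be the coordinate projection onto a group $C$.

The functions $y\mapsto\langle y,v_i\rangle_+$ are linearly independent when the $v_i$ are nonzero and pairwise nonproportional (Anonymous, 2027, Lemma 13). Hence $\operatorname{span}\{g_+:g\in Y\}=\sum_CD_CY$. By induction,
$$V_{\ell+1}=\sum_CD_CY_\ell\supseteq Y_\ell,$$
and every $Y_\ell$ contains a positive vector. The derivative factor in Eq. (1) is constant on pairs of groups. As in Appendix A.1, it follows that $\Theta_\ell$ has range $V_\ell$.

Since $Y_{\ell+1}\supseteq PY_\ell$, the dimensions of these spaces do not decrease. Within the first $O(N^5)$ layers there is therefore a run with $Y_{a+t}=P^tY_a$ for $0\le t\le4N^4$. Choose $C_1$ so that $d_{a+t+1}=0$ throughout this run. Let $F$ be a basis matrix of $Y_a$, and fix the parity of $t\ge1$.

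A nonzero real exponential sum with at most $N^2$ positive bases has fewer than $N^2$ real zeros, by Rolle's theorem. Every $2\times2$ minor of $P^tF$ is such a sum in $t$, or is identically zero. So each pair of rows is proportional either always or for fewer than $N^2$ values of $t$. Outside fewer than $N^4/2$ exceptional values, $P^tF$ thus defines one fixed partition $\pi$. At the exceptional values its partition is coarser than $\pi$.

At each nonexceptional $t<4N^4$, two conditions hold:

1. $(I-\Pi_{Y_a})(P^+)^tD_CP^tF=0$ for all $C\in\pi$. This expresses $Y_{a+t+1}=P^{t+1}Y_a$.
2. The concatenated vectors $(b_G^\top D_CP^tF)_{C\in\pi}$ and $(b_H^\top D_CP^tF)_{C\in\pi}$ are proportional. This expresses $d_{a+t+1}=0$. The factor is automatically positive, because $P^tY_a$ contains a positive vector.

Each condition asserts the vanishing of exponential sums with at most $N^2$ positive bases. Both hold for at least $N^2$ values of $t$, so they hold for every $t\ge1$ of this parity. Both also pass to coarser partitions by summation. Applying this to the two parities, induction gives $Y_{a+t}=P^tY_a$ and $d_{a+t+1}=0$ for all $t\ge0$. □
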